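# Robust Structural Flexibility: Optimal Width and Optimal Separation for S'MoRE with Plain ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

S'MoRE routes each token through a tree of low-rank experts. Its main theorem states that all $\Gamma$ routing trees can give distinct outputs, where $\Gamma$ is doubly exponential in the depth. The proof uses an MLP of unspecified size, adds biases, and sets every expert matrix to zero. Its outputs are necessarily separated by only a doubly exponentially small relative distance.

We strengthen the theorem in two ways. First, a plain ReLU suffices at every rank. With $s$ experts per layer and fanout $f$, the least width that works at all depths is $\Theta(f\log s/\log f)$. Second, at rank $O(\log(1/\eta))$, the unmodified architecture can keep every two trees at relative $L^2$ distance at least $\sqrt{2(1-\eta)/f}$ over Gaussian tokens. The rank is independent of the depth, $s$ and $f$. The constant $\sqrt{2/f}$ is asymptotically optimal in the depth, over all activations and widths.

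## 1 Introduction

A Mixture-of-Experts (MoE) layer obtains many functions from few parameters by recombining its experts. S'MoRE (Zeng et al., 2025) enlarges the set of combinations by connecting the selected experts in a tree. Its authors measure capacity by *structural flexibility*, the number of outputs available to one token. Their main theorem shows that this number can equal the number $\Gamma$ of trees.

No model of this form can exceed that count. However, the theorem leaves two questions open.

The first is whether the architecture itself attains the count. The proof takes the nonlinearity to be a universal MLP. Zeng et al. remark that a hidden layer of the prescribed width can be absorbed into the surrounding matrices, but they do not prove that this width is enough.

The second is whether the trees compute substantially different functions. In their construction the output does not depend on the token. Doubly exponentially many outputs then share a space whose dimension is linear in the depth, so some of them nearly coincide.

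**Proposed work.** We answer both questions, keeping the ideal router and binary gates of the original theorem. The table compares the results for depth $L$, with $s$, $f$ and the rank fixed in the last row.

| | Zeng et al. (2025) | This paper |
|---|---|---|
| Nonlinearity | MLP of unspecified size | coordinatewise ReLU |
| All $\Gamma$ outputs distinct | with added biases | with biases, or without them off one hyperplane |
| Hidden units for the count | no bound given | $\Theta(f\log s/\log f)$, necessary and sufficient |
| Relative $L^2$ separation | at most $\exp(-\Omega(f^L/L))$ | at least $\sqrt{2(1-\eta)/f}$ at rank $O(\log(1/\eta))$ |

The main idea for the last row is to use the token as the seed of a hash function on trees. A fixed network then maps different subtrees to nearly orthogonal functions.

## 2 Background and Related Work

**Structured mixtures.** The closest result is Theorem 3.4 in the NeurIPS version of Zeng et al. (2025), recalled below. DAG-MoE (Feng et al., 2026) extends structural aggregation to directed acyclic graphs. Its injectivity result assumes an injective aggregator and gives no margin. For flat mixtures, Boix-Adserà and Rigollet (2025) prove approximation separations between different granularities, and Su et al. (2026) count linear regions.

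**Graph Neural Networks (GNNs).** The original proof follows Xu et al. (2019). With analytic non-polynomial activations, one feature per node matches the Weisfeiler–Leman test (Amir et al., 2023; Bravo et al., 2024). Piecewise polynomial networks of bounded size fail when degrees are unbounded (Khalife and Basu, 2023). One of our lower bounds uses their idea of counting integer coefficients, here at fixed degree and growing depth. Davidson and Dym (2024) show that the separation quality of common sum-based networks deteriorates with depth.

Aamand et al. (2022) simulate the Weisfeiler–Leman test by hashing, using a multi-layer ReLU network with random weights in each round. We borrow the hashing viewpoint. In our setting the weights are fixed, the seed arrives through low-rank maps of the token, and each round has just one ReLU layer.

**Combinatorial tools.** We use linear hashing (Carter and Wegman, 1979), random dispersers (Sipser, 1988), the counting bound for coin weighing (Erdős and Rényi, 1963), and the averaging argument behind Plotkin's bound.

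### 2.1 Preliminaries

**S'MoRE formulation.** For $0\le\ell<L$, layer $\ell+1$ has $s_\ell\ge2$ experts of rank $r_\ell\ge1$, fanout $1\le f_\ell\le s_\ell$, and width $d_{\ell+1}$. Let $\mathbb T_0$ consist of the empty tree. A tree $T\in\mathbb T_{\ell+1}$ consists of a set $N\subseteq[s_\ell]$ of size $f_\ell$ and a subtree $T_n\in\mathbb T_\ell$ for each $n\in N$. Writing $\Gamma_\ell=|\mathbb T_\ell|$, we have

$$
\Gamma:=\Gamma_L=\prod_{\ell=0}^{L-1}\binom{s_\ell}{f_\ell}^{F_{\ell+1}},\qquad F_\ell=\prod_{i=\ell}^{L-1}f_i .
$$

A token $x\in\mathbb R^d$ propagates by

$$
x_{\ell+1}(T)=\sum_{n\in N}\sigma\big(B_\ell^nA_\ell^nx+W_\ell\,x_\ell(T_n)\big),\qquad y_T(x)=W_{\rm proj}\,x_L(T). \tag{1}
$$

Here $A_\ell^n\in\mathbb R^{r_\ell\times d}$, $B_\ell^n\in\mathbb R^{d_{\ell+1}\times r_\ell}$, $W_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell}$ and $d_0=0$. The *standard widths* are $d_\ell=\sum_{i<\ell}s_ir_i$. A model *with biases* may also add a constant vector for each expert inside $\sigma$. We write $\Theta$ for the parameters and $t$ for the first coordinate of $x$.

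**Structural flexibility.** Let $\mathrm{dist}(x;\Theta)=|\{x_L(T):T\in\mathbb T_L\}|$. Zeng et al. prove that $\min_x\mathrm{dist}(x;\Theta)=\Gamma$ for some model with biases in which $\sigma$ is an MLP.

Except in Theorem 3.3, all layers have the same $s$ and $f$, with $s>f\ge2$. In that case $\ln\Gamma\ge f^{L-1}$.

## 3 Robust Structural Flexibility

### 3.1 Separation and Its Limits

**Separation.** Let $x\sim\mathcal N(0,I_d)$. For vector-valued functions put $\langle\phi,\psi\rangle=\mathbb E[\phi(x)^\top\psi(x)]$, with norm $\|\cdot\|$. For a model with square-integrable outputs, not all zero, define

$$
\mathrm{sep}(\Theta)=\frac{\min_{T\ne T'}\|y_T-y_{T'}\|}{\max_T\|y_T\|}.
$$

This is the relative distance between the two most similar trees. Rescaling the output does not change it.

**Proposition 3.1.** *If all $y_T$ lie in a $D$-dimensional space of functions, then $\mathrm{sep}(\Theta)\le 2/(\Gamma^{1/D}-1)$.*

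The construction of Zeng et al. has constant outputs, so $D\le d_L=srL$ at rank $r$. Its separation is therefore doubly exponentially small in $L$.

The proposition also covers a flat mixture of $D$ arbitrary experts whose real gate values depend only on the routing choice. Such a mixture needs $D\ge f^{L-1}/\ln(1+2/\delta)$ experts to offer $\Gamma$ choices with separation $\delta$. The flat baseline MoMOR of Zeng et al. has only $sL$ experts.

Trees have a ceiling as well.

**Proposition 3.2.** *For $L\ge2$ and any activation, widths, ranks and biases,*

$$
\mathrm{sep}(\Theta)^2\le\frac2f\cdot\frac{\Gamma_{L-1}}{\Gamma_{L-1}-1}.
$$

### 3.2 Width Efficiency

Let $\kappa(s,f)$ be the least number of rows in a $0/1$ matrix with $s$ columns, any $f$ of which are linearly independent over $\mathbb R$. The identity matrix gives $\kappa(s,f)\le s$.

**Theorem 3.3.** *Let $\sigma=\mathrm{ReLU}$, with arbitrary $s_\ell,f_\ell,r_\ell$ as in §2.1.*

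*(a) If $d_1\ge2$ and $d_{\ell+1}\ge\kappa(s_\ell,f_\ell)+1$ for $1\le\ell<L$, some model without biases has $\mathrm{dist}(x;\Theta)=\Gamma$ whenever $t\ne0$.*

*(b) If $d_1\ge1$ and $d_{\ell+1}\ge\kappa(s_\ell,f_\ell)$ for $1\le\ell<L$, some model with biases has $\mathrm{dist}(x;\Theta)=\Gamma$ for every $x$.*

The standard widths meet both conditions, even at rank one. Thus (b) contains the original theorem. Some tokens must be excluded in (a), since without biases all trees agree at $x=0$.

Let $w^*(s,f)$ be the least $w$ such that, at every depth, some ReLU model with all widths at most $w$ attains $\mathrm{dist}(x;\Theta)=\Gamma$ at some token. Biases and arbitrary ranks are allowed.

**Theorem 3.4.** *For an absolute constant $C$,*

$$
\frac{f\log s}{4\log f}\le w^*(s,f)\le\kappa(s,f)\le C\,\frac{f\log s}{\log f}.
$$

*Moreover, $w^*(s,2)=\lceil\log_2(s+1)\rceil$ and $w^*(f+1,f)=f$. ReLU models with all widths below $f$ have $\mathrm{dist}(x;\Theta)\le\Gamma^{o(1)}$ as $L\to\infty$, uniformly in $x$ and $\Theta$.*

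For the setting $s=4$, $f=2$ used in the experiments of Zeng et al., this minimum width is exactly three.

### 3.3 Model Capacity

For a top-layer expert $n$ and a subtree $U\in\mathbb T_{L-1}$, define the *virtual expert*

$$
h_{n,U}(x)=W_{\rm proj}\,\sigma\big(B_{L-1}^nA_{L-1}^nx+W_{L-1}x_{L-1}(U)\big).
$$

Then $y_T=\sum_{n\in N}h_{n,T_n}$. Our main result makes all $s\Gamma_{L-1}$ virtual experts pairwise nearly orthogonal, using $sL$ physical experts.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $0<\eta\le1/2$, $L\ge2$, $r\ge C\log(1/\eta)$ and $d\ge srL$, and let the output dimension be at least two. Then model (1), with ReLU, no biases, rank $r$ and the standard widths, has parameters $\Theta$ such that:*

1. *the $\Gamma$ vectors $y_T(x)$ are distinct whenever $t\ne0$;*
2. *$\big|\langle h_{n,U},h_{n',U'}\rangle-\mathbf 1[(n,U)=(n',U')]\big|\le\eta$ for all $n,n',U,U'$;*
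3. *$\mathrm{sep}(\Theta)^2\ge(1-\eta)\,2/f$.*

The condition on $d$ is just $d\ge d_L$, which holds in the intended low-rank regime. Part 3 matches Proposition 3.2 up to the factor $1-\eta$ and a factor that tends to one doubly exponentially in $L$.

The proof has three ingredients. *First*, each layer hashes the states of its children. A sparse disperser preserves any disagreement between two subtrees, except with exponentially small probability. *Second*, the linear growth of the standard widths lets later layers extract more random bits from the same number of token coordinates. The failure probabilities are then summable over all depths at a fixed rank. *Third*, one ReLU layer can multiply a parity by a random bit. We place thresholds exactly at integers and let a token coordinate break the tie. Appendix A contains all proofs.

## 4 Conclusion

S'MoRE attains its full structural flexibility with a plain ReLU, and the width needed at all depths is $\Theta(f\log s/\log f)$. At a rank independent of depth, its doubly exponentially many trees can also compute functions at nearly the largest possible mutual distance. A flat mixture with token-independent gate values needs exponentially many experts to do the same.

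## A Details of Theoretical Analysis

### A.1 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Normalize $\max_T\|y_T\|=1$ and assume $\delta=\mathrm{sep}(\Theta)>0$. The open balls of radius $\delta/2$ around the $y_T$ are disjoint and lie in a ball of radius $1+\delta/2$. Comparing $D$-dimensional volumes gives $\Gamma\le(1+2/\delta)^D$. ∎

*Proof of Proposition 3.2.* Include any bias in $h_{n,U}$. Put $G=\Gamma_{L-1}$ and $R=\max_T\|y_T\|$. For $U$ uniform in $\mathbb T_{L-1}$, let $V_n=\mathbb E_U\|h_{n,U}-\mathbb E_Uh_{n,U}\|^2$.

Fix $N$ and draw the subtrees $T_n$ independently and uniformly. Then

$$
R^2\ge\mathbb E_T\|y_T\|^2\ge\sum_{n\in N}V_n,
$$

so $V_n\le R^2/f$ for some $n\in N$. The average of $\|h_{n,U}-h_{n,U'}\|^2$ over pairs $U\ne U'$ is $2V_nG/(G-1)$. Choose a pair attaining at most this average. Two trees that carry $U$ and $U'$ below $n$, and agree elsewhere, give the bound. ∎

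### A.2 Proof of Theorem 3.3

Set all surplus coordinates to zero. For (a), choose $B_\ell^nA_\ell^nx=t\,b_\ell^n$, with vectors $b_\ell^n$ specified below. By positive homogeneity it suffices to treat $t=\pm1$.

*Induction hypothesis.* For each $t\in\{+1,-1\}$, the map $T\mapsto x_\ell(T)$ is injective on $\mathbb T_\ell$.

*Base case.* Take $b_0^n=(2^n,-2^n)$. For either sign, one coordinate of $x_1(T)$ equals $\sum_{n\in N}2^n$, which determines $N$.

*Induction from $\ell$ to $\ell+1$.* Append a zero row to a matrix attaining $\kappa(s_\ell,f_\ell)$, and call the result $M^+$. Let $M^-$ be its entrywise complement. If $M^-c=0$, the last row gives $\sum_nc_n=0$, and hence $M^+c=0$. Thus any $f_\ell$ columns of either matrix are independent. In particular, every column $M_n^\pm$ is nonzero.

Choose $v$ outside finitely many hyperplanes so that $U\mapsto v^\top x_\ell(U)$ is injective for both signs. Scale $v$ so that all these values have magnitude below $1/(2f_\ell)$. Set

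$$
W_\ell=\mathbf 1v^\top,\qquad b_\ell^n=2^n(2M_n^+-\mathbf 1).
$$

Write $\zeta_n=v^\top x_\ell(T_n)$. At $t=\pm1$, child $n$ has pre-activation $2^n(2M_n^\pm-\mathbf 1)+\zeta_n\mathbf 1$. Therefore

$$
x_{\ell+1}(T)=\sum_{n\in N}(2^n+\zeta_n)M_n^\pm .
$$

Rounding coordinate $i$ to the nearest integer gives $\sum_{n\in N}2^nM_{in}^\pm$. Since no column is zero, the binary expansions of these integers determine $N$. Independence of the columns in $N$ then determines each $\zeta_n$, and hence each $T_n$. This proves (a).

For (b), use the $b_\ell^n$ as biases and set the expert matrices to zero. Only the case $t=+1$ of the argument is needed. We can therefore drop the appended rows and the second coordinate of the first layer. ∎

### A.3 Proof of Theorem 3.4

Fix a token and a ReLU model, and pad all widths to $w$ with zeros. Let $b_\ell^n$ denote $B_\ell^nA_\ell^nx$ plus the bias, if any.

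**Stage 1: The width must be at least $f$.** For a non-root node $\nu$ of $T$, let $n(\nu)$ be its expert. Let $D_\nu$ be the diagonal $0/1$ matrix marking its positive pre-activations. Unrolling (1) gives

$$
x_L(T)=\sum_{j=1}^L\ \sum_{(\nu_1,\dots,\nu_j)}D_{\nu_1}W_{L-1}D_{\nu_2}\cdots W_{L-j+1}D_{\nu_j}\,b_{L-j}^{n(\nu_j)}.
$$

The inner sum runs over the $f^j$ downward paths of $j$ nodes that start at a child of the root.

For $n\in[s]$ and $(i_1,\dots,i_j)\in[w]^j$, count the paths with $n(\nu_j)=n$ on which unit $i_a$ is active at $\nu_a$ for every $a$. Expanding each $D_\nu$ into coordinate projections shows that these counts determine $x_L(T)$. For each $j$ there are $sw^j$ counts, each in $\{0,\dots,f^j\}$. Hence

$$
\ln\mathrm{dist}(x;\Theta)\le\sum_{j=1}^Lsw^j\ln(f^j+1)\le sL^2w^L\ln(f+1).
$$

If $w<f$, this is $o(f^{L-1})$ and thus $o(\ln\Gamma)$. This proves the last assertion of the theorem, and also $w^*\ge f$.

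**Stage 2: Activation patterns must solve a weighing problem.** Take $L$ so large that $\Gamma_{L-1}>(s+1)^w$, and suppose all trees have distinct outputs. To each $U\in\mathbb T_{L-1}$ associate the matrix

$$
M(U)_{in}=\mathbf 1\big[(b_{L-1}^n+W_{L-1}x_{L-1}(U))_i>0\big].
$$

Each row compares one real number with $s$ fixed thresholds, so at most $(s+1)^w$ matrices occur. Some $U\ne V$ therefore share a matrix $M$.

Suppose $Mc=0$ for a nonzero $c\in\{0,\pm1\}^s$ with at most $f$ nonzero entries. Choose an $f$-set $N$ containing its support, and define two trees with top set $N$:

- $T_n=U$ if $c_n=1$, and $T_n=V$ otherwise;
- $T'_n=U$ if $c_n=-1$, and $T'_n=V$ otherwise.

These trees differ. However, with $\odot$ denoting the entrywise product,

$$
x_L(T)-x_L(T')=(Mc)\odot W_{L-1}\big(x_{L-1}(U)-x_{L-1}(V)\big)=0.
$$

So no such $c$ exists. With $q=\lfloor f/2\rfloor$, all sets of at most $q$ columns of $M$ must then have different sums. These sums lie in $\{0,\dots,q\}^w$, so

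$$
\sum_{j=0}^q\binom sj\le(q+1)^w. \tag{2}
$$

**Combining the bounds.** We have $q\ge f/3$, $q+1\le f$ and $\binom sq\ge(s/f)^q$. The two stages give

$$
w^*\ge\max\Big\{f,\frac{f\log(s/f)}{3\log f}\Big\}\ge\frac14\Big(f+\frac{f\log(s/f)}{\log f}\Big)=\frac{f\log s}{4\log f}.
$$

Theorem 3.3(b) gives $w^*\le\kappa$. Bshouty and Mazzawi (2011) prove that there is a $0/1$ matrix with $s$ columns and $O(f+f\log(s/f)/\log f)$ rows in which every $f$ columns are independent over $\mathbb R$. (Apply their theorem over $\mathbb Z_p$ with a prime $f\le p\le2f$.) This is the stated upper bound on $\kappa$.

For $f=2$, inequality (2) reads $s+1\le2^w$. Conversely, distinct nonzero $0/1$ columns are pairwise independent. For $s=f+1$, the matrix $[I_f\mid\mathbf 1]$ gives $\kappa\le f$, matching Stage 1. ∎

### A.4 Proof of Theorem 3.5

Put

$$
p=\lceil32\ln(16/\eta)\rceil,\qquad k_\ell=\lceil\log_4(\ell+1)\rceil,\qquad K_\ell=2^{k_\ell-1},\qquad m_\ell=pk_\ell .
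$$

We show that $r\ge3530p$ suffices. Since $k_\ell\le K_\ell$ and $K_\ell^2<\ell+1$, we have $k_\ell K_\ell\le\ell$. At most $4^k$ indices $\ell$ have $k_\ell=k$, so

$$
\sum_{\ell\ge1}e^{-m_\ell/32}\le\sum_{k\ge1}(4e^{-p/32})^k\le\eta/2. \tag{3}
$$

The proof has four stages. We define a random hash, draw its seed from the token, implement it in model (1), and bound the error.

**Stage 1: Hashing the trees.**

**Lemma A.1.** *For $m\le m'$ there is a map $\pi:[m']\times[20]\to[m]$ with the following property. For every $S\subseteq[m]$ with $|S|\ge m/4$, at least $3m'/4$ indices $j$ have $\pi(j,i)\in S$ for some $i$.*

*Proof.* Choose the values of $\pi$ independently and uniformly. A failure gives such a set $S$ and a set $J\subseteq[m']$ with $|J|>m'/4$ for which $\pi(J\times[20])$ misses $S$. A fixed pair $(S,J)$ does so with probability at most $(3/4)^{5m'}$. There are at most $4^{m'}$ pairs, and $4(3/4)^5<1$. ∎

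For $2\le\ell<L$, fix such a map $\pi_\ell$ with $(m,m')=(m_{\ell-1},m_\ell)$. For $1\le\ell<L$, take independent uniform bits $a_{j,i}^{\ell,n}$, indexed by $n\in[s]$, $j\in[m_\ell]$ and $0\le i\le20$. Let $\mathrm{par}(u)\in\{0,1\}$ be the parity of an integer $u$.

For $T\in\mathbb T_\ell$, define $z_\ell(T)\in\{0,\dots,21f\}^{m_\ell}$ recursively by

$$
z_\ell(T)_j=\sum_{n\in N}\sum_{i=0}^{20}a_{j,i}^{\ell,n}\,\mathrm{par}\big(u_{j,i}(T_n)\big). \tag{4}
$$

Here $u_{j,0}=1$. For $i\ge1$, we set $u_{j,i}(U)=z_{\ell-1}(U)_{\pi_\ell(j,i)}$ if $\ell\ge2$, and $u_{j,i}=0$ if $\ell=1$.

Consider $T\ne T'$ in $\mathbb T_\ell$, with top sets $N,N'$. Put $\Delta_j=z_\ell(T)_j-z_\ell(T')_j\bmod2$. Once the bits of levels below $\ell$ are fixed, the $\Delta_j$ are affine functions over $\mathbb F_2$ of disjoint sets of bits. They are thus conditionally independent, and each nonconstant one is uniform.

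*Induction hypothesis.* For each such pair, except with probability $\sum_{1\le i<\ell}e^{-m_i/32}$ over the lower-level bits, at least $3m_\ell/4$ of the $\Delta_j$ are nonconstant.

*Base case.* If $N\ne N'$, choose $n\in N\setminus N'$. The bit $a_{j,0}^{\ell,n}$ has coefficient one in $\Delta_j$, so every $\Delta_j$ is nonconstant. This argument holds at every level, and it covers all pairs at $\ell=1$.

*Induction from $\ell-1$ to $\ell$.* It remains to treat $N=N'$. Choose $n\in N$ with $T_n\ne T'_n$, and let $S$ be the set of coordinates where $z_{\ell-1}(T_n)$ and $z_{\ell-1}(T'_n)$ differ in parity.

Fix the bits below level $\ell-1$ outside the exceptional event for this pair. Then $|S|$ is a sum of $m_{\ell-1}$ independent bits with mean at least $3m_{\ell-1}/8$. By Hoeffding's inequality, $|S|\ge m_{\ell-1}/4$ except with probability $e^{-m_{\ell-1}/32}$.

Whenever $\pi_\ell(j,i)\in S$, the bit $a_{j,i}^{\ell,n}$ has coefficient one in $\Delta_j$. Lemma A.1 now completes the induction.

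For the top layer, take further independent uniform bits $a^{L,n}$ and define

$$
Z(U)=\sum_jz_{L-1}(U)_j,\qquad H_{n,U}=(-1)^{a^{L,n}+Z(U)} .
$$

For $U\ne U'$, outside the exceptional event, $Z(U)-Z(U')\bmod2$ is a sum of conditionally independent bits of which at least one is uniform. It is therefore conditionally uniform. Together with (3), this gives

$$
H_{n,U}^2=1,\qquad \mathbb E[H_{n,U}H_{n',U'}]=0\ \ (n\ne n'),\qquad \big|\mathbb E[H_{n,U}H_{n,U'}]\big|\le\eta/2\ \ (U\ne U'). \tag{5}
$$

**Stage 2: Drawing the bits from the token.**

**Lemma A.2.** *Let $\xi\sim\mathcal N(0,I_2)$, $k\ge1$ and $K=2^{k-1}$. There are $K$ unit linear forms $g$ such that $k$ independent uniform bits can be written as affine functions of the indicators $\mathbf 1[g(\xi)>0]$.*

*Proof.* Divide the plane into $2K$ equal consecutive sectors, with indicators $C_0,\dots,C_{2K-1}$. We ignore their boundaries, which have probability zero. For $0\le i\le K$, the sum $I_i=C_i+\dots+C_{i+K-1}$ indicates a half-plane, and $I_K=1-I_0$.

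List the vectors of $\{\pm1\}^k$ with first entry $+1$ as $\omega_0,\dots,\omega_{K-1}$. Then

$$
\sum_{i=0}^{K-1}(I_i-I_{i+1})\,\omega_i=\sum_{i=0}^{K-1}(C_i-C_{i+K})\,\omega_i
$$

is uniform on $\{\pm1\}^k$. Map each coordinate affinely to $\{0,1\}$. ∎

Give each of the $sL$ experts its own $21p$ pairs of token coordinates, all different from $t$. This is possible because $d\ge srL\ge1+42psL$. The expert's matrix $A$ reads these coordinates and $t$, which needs rank $42p+1\le r$.

Set $\tau_1=t$ and $\tau_\ell=|t|$ for $\ell\ge2$. In layer $\ell<L$, apply Lemma A.2 with $k=k_\ell$ to each pair multiplied by $\mathrm{sign}(\tau_\ell)$. Use the same forms and coefficients for all experts in the layer. Each expert obtains its $21m_\ell$ bits, and each bit is an affine function of $K_\ell$ indicators $\mathbf 1[g/\tau_\ell>0]$. In layer $L$, a single such indicator supplies $a^{L,n}$.

Conditional on any $t\ne0$, all these bits are independent and uniform. They are therefore also independent of $t$.

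**Stage 3: Implementing the hash.** Fix $0<\theta<1$. For an integer $R\ge1$, define

$$
S_\tau(v)=\mathrm{ReLU}(\theta^{-2}v+\tau/2)-\mathrm{ReLU}(\theta^{-2}v-\tau/2),
$$

$$
P_R(v,g,\tau)=\sum_{\substack{1\le i\le R\\ i\text{ odd}}}\Big[S_\tau(v-i\tau+\theta g/2)-S_\tau(v-i\tau-\tau/2)\Big].
$$

This is a linear combination of at most $4R$ ReLUs of linear forms in $(v,g,\tau)$.

**Lemma A.3.** *Let $\tau\ne0$. Then $|P_R(v,g,\tau)|\le R|\tau|$ for all $v,g$. If $u\in\{0,\dots,R\}$ and $\theta\le|g/\tau|\le1/\theta$, then*

$$
P_R(\tau u,g,\tau)=|\tau|\,\mathrm{par}(u)\,\mathbf 1[g/\tau>0].
$$

*In particular, $P_R(\tau u,\tau,\tau)=|\tau|\,\mathrm{par}(u)$.*

*Proof.* The function $S_1$ takes values in $[0,1]$ and satisfies $S_1(-\alpha)=1-S_1(\alpha)$. It equals $\mathbf 1[\alpha>0]$ when $|\alpha|\ge\theta^2/2$. For either sign of $\tau$,

$$
S_\tau(\tau\alpha)=|\tau|\big(S_1(\alpha)-\mathbf 1[\tau<0]\big).
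$$

With $u=v/\tau$, the $i$th summand is therefore

$$
|\tau|\Big[S_1\Big(u-i+\frac{\theta g}{2\tau}\Big)-S_1\Big(u-i-\frac12\Big)\Big].
$$

This proves the bound. Under the further hypotheses, $\theta^2/2\le|\theta g/(2\tau)|\le1/2$. Both terms in the bracket are one if $u>i$, and both are zero if $u<i$. If $u=i$, their difference is $\mathbf 1[g/\tau>0]$. ∎

Let $E$ be the event that $t\ne0$ and $\theta\le|g/t|\le1/\theta$ for every form $g$ used in Stage 2. There are $Q\le21psL^2$ such forms. Each ratio $g/t$ is standard Cauchy, so $\Pr[E^c]\le2Q\theta$.

Put the two units $\mathrm{ReLU}(t)$ and $\mathrm{ReLU}(-t)$ in every layer. After aggregation their sum is $f|t|$. Hence $|t|$ is always a fixed linear function of $x_\ell(T)$.

We now arrange, by induction on $\ell<L$, that on $E$ the vector $|t|z_\ell(T)$ is also a fixed linear function of $x_\ell(T)$. The inputs needed for Lemma A.3 are all available at child $n$ of layer $\ell$:

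- The expert supplies its forms $g$ through $BAx$.
- If $\ell=1$, the expert also supplies $\tau_1=t$ and $\tau_1u_{j,i}\in\{t,0\}$.
- If $\ell\ge2$, then on $E$ both $\tau_\ell$ and $\tau_\ell u_{j,i}(T_n)$ are linear functions of $x_{\ell-1}(T_n)$. These functions do not depend on $n$, so the shared matrix $W_{\ell-1}$ supplies them.

By Lemmas A.2 and A.3, on $E$ each term $|t|\,a_{j,i}^{\ell,n}\,\mathrm{par}(u_{j,i}(T_n))$ is a linear combination of $K_\ell+1$ copies of $P_{21f}$. The output coefficients do not depend on $n$, so this combination commutes with the sum over children in (1). By (4), the result is $|t|z_\ell(T)$. The number of units used is at most

$$
21m_\ell(K_\ell+1)\cdot84f\le3528fp\ell .
$$

In layer $L$, write $a=a^{L,n}$ and use

$$
H_{n,U}=1-2a-2\,\mathrm{par}(Z(U))+4a\,\mathrm{par}(Z(U)).
$$

Put $R=21fm_{L-1}\le21fpL$, so that $0\le Z(U)\le R$. Since $a=a\,\mathrm{par}(1)$, three copies of $P_R$ and the two units for $|t|$ compute $|t|H_{n,U}$ on $E$. Let the first row of $W_{\rm proj}$ read this combination. By Lemma A.3, the first coordinate of $h_{n,U}$ has magnitude at most $9R|t|$ for every $t\ne0$, including outside $E$.

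Finally, run the construction of Theorem 3.3(a) in parallel on at most $s+1$ further units per layer. It reads only $t$, so it needs no further rank. Let the second row of $W_{\rm proj}$ be a linear form on this block that separates all trees at both $t=1$ and $t=-1$. By homogeneity, this proves part 1.

Scale that row so that the second coordinate of every $h_{n,U}$ has magnitude at most $\theta|t|$, and set any other rows to zero. Layer $\ell$ uses at most $3528fp\ell+s+3\le sr\ell$ units, so the model fits the standard widths.

**Stage 4: Bounding the error.** Let $\bar h_{n,U}=(|t|H_{n,U},0,\dots,0)$ and $\bar y_T=\sum_{n\in N}\bar h_{n,T_n}$. The bits are independent of $t$ and $\mathbb Et^2=1$, so the inner products of the $\bar h_{n,U}$ are given by (5). Thus $\|\bar y_T\|^2=f$, and for $T\ne T'$,

$$
\|\bar y_T-\bar y_{T'}\|^2=|N\triangle N'|+\sum_{n\in N\cap N'}\|\bar h_{n,T_n}-\bar h_{n,T'_n}\|^2\ge2-\eta .
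$$

Indeed, either $|N\triangle N'|\ge2$, or some common expert has different subtrees.

By Cauchy–Schwarz and $\mathbb Et^4=3$,

$$
\|h_{n,U}-\bar h_{n,U}\|^2\le(10R)^2\,\mathbb E[t^2\mathbf 1_{E^c}]+\theta^2\le100R^2\sqrt{6Q\theta}+\theta^2 .
$$

Choose $\theta$ so that the right side is at most $\delta^2$, where $\delta=\eta/(20f)$. Each inner product then changes by at most $2\delta+\delta^2\le\eta/2$, which proves part 2. Each $y_T$ lies within $\eta/20$ of $\bar y_T$, so

$$
\mathrm{sep}(\Theta)^2\ge\frac{(\sqrt{2-\eta}-\eta/10)^2}{(\sqrt f+\eta/20)^2}\ge\frac2f\cdot\frac{(1-\eta/2)(1-\eta/10)^2}{(1+\eta/20)^2}\ge(1-\eta)\frac2f .
$$

This proves part 3. ∎

**Remark.** The last stage allows $1/\theta$ to be polynomial in $s$, $L$ and $1/\eta$. The weights of the hashing block are then polynomially bounded as well. That block alone gives parts 2 and 3.

## B Limitations

Like the theorem they strengthen, these are existence results for an ideal router with binary gates. They do not show that training finds the parameters or that a small router reaches every tree.

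Theorem 3.3 applies at every practical rank. Theorem 3.5 assumes Gaussian tokens, and its unoptimized constant is far above the ranks used in fine-tuning. We do not know whether its dependence on $\eta$ is optimal, or whether the same separation is possible at a width independent of $L$.
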